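# Storage with propagators and fractional signals: how often is the optimal battery empty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the battery storage problem of Abi Jaber, De Carvalho and Pham, with bounded power, bounded capacity, slippage and a convex propagator, and ask how much time the optimal battery spends empty or full. For the semimartingale price of their model, an active capacity constraint holds the battery at its bound for a positive amount of time. The answer changes when a fractional Brownian motion of any amplitude and any Hurst index $H\neq1/2$ is added to the price: (i) the times spent at a bound form a Lebesgue-null set, of Hausdorff dimension exactly $H$ wherever the constraint is active; (ii) the expected time spent within $\delta$ of a bound is $\delta^{\frac{1-H}{1+H}+o(1)}$; (iii) the Lagrange multipliers of the capacity constraints are singular continuous measures. The main tool is the monotonicity of the optimal state of charge with respect to the driving noise.

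**Mathematics Subject Classification:** 93E20, 60G22, 49K45, 28A78

**JEL Classification:** C61, G10, Q41

**Keywords:** Battery storage, State constraints, Lagrange multipliers, Propagator, Fractional Brownian motion, Hausdorff dimension

## 1 Introduction

A capacity constraint acts on a battery when it is empty or full. In [1], Abi Jaber, De Carvalho and Pham describe the optimal charging strategy, under transient impact and non-Markovian signals, through Lagrange multipliers which have densities in time. This presupposes that the battery stays at its bounds for a positive amount of time. We ask whether it does, and how large the set of such times is when it does not.

A version with perfect foresight suggests what may happen. Drop the propagator and the power limit, and minimize $\int(S_tu_t+\frac12u_t^2)\,dt$ for a known price path, subject to $X=X_0+\int u\ge0$. Apart from its end segments, $X+\int S$ is the least concave majorant of $\int S$, and the battery is empty where the two curves meet. For $S_t=-t-B^H_t$, with $B^H$ a fractional Brownian motion, this construction also gives the regular Lagrangian points of the inviscid Burgers equation. They have dimension $H$ for every $H\in(0,1)$ [12, 15].

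An operator who does not know the future solves a different problem. She ignores the martingale part of the price, her strategy is not given by a convex hull, and there is in general no finite-dimensional Markov state. We show that the dimension $H$ nevertheless survives for every $H\neq 1/2$, and that it fails for $H=1/2$.

**Contributions.** For the battery model of [1], with its power constraint and any square-integrable convex decay kernel, we prove the following.

1. For fractional signals of index $H\ne1/2$, the contact set has dimension $H$ in every interval where the constraint is active, and the multipliers are singular.
2. The time-averaged law of the state of charge has no atom at the bounds, and accumulates there with exponent $(1-H)/(1+H)$.
3. For absolutely continuous signals, including the one used in [1], the contact set has positive length wherever the constraint is active.

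The first two statements form our main result, Theorem 2.4. The exponents do not depend on the propagator, the slippage or the power limit. The discontinuity at $H=1/2$ occurs from both sides: making the noise smoother destroys the positive time at the bounds, just as making it rougher does.

**Related literature.** In discrete time, Cruise, Flatley, Gibbens and Zachary [4] characterize optimal storage by a reference value which moves only when the store is empty or full. Trading and tracking with fractional noise are studied in [2, 5, 8], where the focus is on values and shadow prices. Roughness of electricity prices is documented and modelled in [3]. We know of no earlier result on the dimension of the contact set in a non-anticipative storage or trading problem.

The closest results concern the anticipative problem above. The dimension $H$ was conjectured by She, Aurell and Frisch [14] and proved by Sinai [15] for $H=1/2$. Handa [9] obtained the lower bound and Molchan [12] the upper bound for general $H$. From Molchan we borrow the idea of charging each contact to an increment of the multiplier with the help of a Cameron–Martin shift. For a convex hull, the effect of a shift is explicit. For an adapted optimizer it is not, and Proposition 5.1 supplies what is needed.

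We also use Topkis's lattice argument [16], a truncation in the style of Lewy and Stampacchia [10], and Pólya's representation of convex kernels as mixtures of triangles, which is familiar in the propagator literature [7].

**Outline.** Section 2 states the problem and the results, and Section 3 applies them to the price model of [1]. Section 4 constructs the multipliers. Section 5 proves the main theorem.

**Notations.** We fix $T>0$ and work on the canonical space of a Brownian motion $(W,W^\perp)$ in $\mathbb R\times\mathbb R^d$, with its augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$, and $\mathcal L^p$ for the progressive processes in $L^p(dt\otimes\mathbb P)$. The norm of $L^2(0,T)$ is $\|\cdot\|$, the Lebesgue measure of a set $A$ is $|A|$, and $\operatorname{osc}(f;J)=\sup_Jf-\inf_Jf$. Nondecreasing processes are identified with their Stieltjes measures. The constants $c,C>0$ may change from line to line.

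## 2 Problem formulation and main theoretical results

### 2.1 Problem formulation

Fix a maximal power $\bar u>0$, a capacity $\bar x>0$ and an initial charge $X_0\in(0,\bar x)$. Put $X^u_t=X_0+\int_0^tu_s\,ds$ and
$$\mathcal V=\{u\in\mathcal L^\infty:|u|\le\bar u\},\qquad \mathcal U=\{u\in\mathcal V:0\le X^u\le\bar x\}.$$
As in [1], the operator minimizes over $\mathcal U$
$$\mathcal J(u)=\mathbb E\Big[\int_0^T\Big(S_t+\frac\gamma2u_t+\int_0^tG(t-s)u_s\,ds\Big)u_t\,dt-X_T^uS_T\Big].$$
Here $\gamma>0$ is constant, and we normalize it to $1$ by rescaling $S$ and $G$.

**Assumption 2.1.** The kernel $G:(0,\infty)\to[0,\infty)$ is convex, nonincreasing and square-integrable on $(0,T)$.

This covers $G=0$, sums of exponentials with positive weights, and $G(t)=ct^{a-1}$ with $a\in(1/2,1)$. The price is
$$S=M+P,\qquad P_t=\int_0^tI_s\,ds+B_t,\qquad B_t=\int_0^tk(t,s)\,dW_s,$$
where $M$ is a square-integrable martingale, $I$ is progressive, and $k$ is deterministic and measurable with $k(t,\cdot)\in L^2(0,t)$.

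**Definition 2.2.** Let $H\in(0,1)$. The signal $P$ is *monotone of regularity $H$* if:

- (i) $\mathbb E|B_t-B_s|^2\le C|t-s|^{2H}$;
- (ii) $k(\cdot,s)$ is $C^1$ on $(s,T]$, and $\partial_tk$ is everywhere positive or everywhere negative;
- (iii) $|I|\le\bar I$, where $\bar I$ is progressive for the filtration of $W^\perp$ and $\sup_t\bar I_t$ has moments of all orders.

It is *$H$-fractional* if, in addition, $H\ne1/2$ and:

- (iv) for each $s_0>0$ there is $c>0$ such that $|\partial_tk(t,s)|\ge c(t-s)^{H-3/2}$ for $s_0\le s<t\le T$.

Throughout, Assumption 2.1 holds and $P$ is monotone of regularity $H$. By Lemma 4.1 below, $\mathcal J$ is continuous and strongly convex on $\mathcal L^2$. It therefore has a unique minimizer $\hat u$ on the closed convex set $\mathcal U$. We write $\hat X=X^{\hat u}$ and study the *contact sets*
$$\mathcal Z^0=\{t:\hat X_t=0\},\qquad\mathcal Z^1=\{t:\hat X_t=\bar x\}.$$
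The two bounds cannot be reached before $T_0=X_0/\bar u$ and $T_1=(\bar x-X_0)/\bar u$, respectively.

### 2.2 The contact sets of the optimal control

We first identify the multipliers. Let $\Pi$ be the projection onto $[-\bar u,\bar u]$, and set
$$w_t=\int_0^TG(|t-s|)\hat u_s\,ds.$$

**Theorem 2.3.** *There is a unique pair $(\mu^0,\mu^1)$ of continuous, adapted, integrable, nondecreasing processes starting from $0$ such that $\mu^i$ is carried by $\mathcal Z^i$ and, with $\mu=\mu^0-\mu^1$,*
$$\hat u_t=\Pi(V_t),\qquad V_t=\mathbb E_t\big[P_T-P_t+\mu_T-\mu_t-w_t\big].\tag{2.1}$$
*Each $\mu^i$ has moments of all orders and is a.s. $\theta$-Hölder for every $\theta<H$. For every nonempty open interval $J\subset(T_i,T)$, we have $\mathbb P(\mu^i(J)>0)>0$.*

*Proof.* See Section 4.3. ∎

We call the constraint $i$ *active* in $J$ when $\mu^i(J)>0$. Our main theorem rests on two estimates, which we first describe informally.

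**First step.** An interval of length $h$ carries a multiplier mass of at most about $h^H$. This comes from testing optimality against $\hat X\vee\phi$ for a small bump $\phi$.

**Second step.** An interval of length $h$ which contains a contact carries, on average, a mass of at least about $h^H$. To see this, we shift the noise just before the interval so that the forecast price falls by a further $h^H$ across it. By monotonicity, the shifted battery is still empty at the contact time. It cannot sell, so the multiplier has to absorb the fall.

The total mass is of order one, so about $h^{-H}$ intervals contain a contact.

**Theorem 2.4.** *Let $P$ be $H$-fractional and $i\in\{0,1\}$.*

1. *The expected number of intervals $[jh,(j+1)h]$ meeting $\mathcal Z^i$ is $O\big(h^{-H}\sqrt{\log(1/h)}\big)$ as $h\to0$. Almost surely, $\mathcal Z^i$ has upper Minkowski dimension at most $H$. In particular, $|\mathcal Z^i|=0$ and $\mu^i$ is singular.*
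2. *Almost surely, for every open interval $J$ with $\mu^i(J)>0$, the set $\mathcal Z^i\cap J$ has Hausdorff and Minkowski dimension $H$.*
3. *If $T>T_i$, then*
$$\mathbb E\,\big|\{t\le T:|\hat X_t-i\bar x|\le\delta\}\big|=\delta^{\frac{1-H}{1+H}+o(1)},\qquad\delta\to0.$$

*Proof.* See Section 5. ∎

Absolutely continuous signals behave in the opposite way.

**Theorem 2.5.** *Suppose that $P_t=\int_0^tp_s\,ds$ with $p\in\mathcal L^2$. Then $d\mu^0_t\le p_t^-dt$ and $d\mu^1_t\le p_t^+dt$. In particular, $|\mathcal Z^i\cap J|>0$ whenever $\mu^i(J)>0$.*

*Proof.* See Section 4.4. ∎

**Remark 2.6.** We do not prove that every contact time belongs to the support of the multiplier. Parts 1 and 3 of Theorem 2.4 concern all contact times, active or not.

## 3 Application to energy storage with fractional prices

Consider the price of [1, Section 4] with an independent fractional perturbation:
$$S_t=S_0+\int_0^tI_s\,ds+\sigma W^1_t+\beta B^H_t,\qquad dI_t=(A(t)-\kappa I_t)\,dt+\xi\,dW^2_t.$$
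Here $A$ is a bounded seasonal function, $I_0$ is deterministic and $\beta,\kappa,\xi>0$.

The Volterra kernel of $B^H$ in its own filtration satisfies
$$\partial_tk(t,s)=c_H\,(H-\tfrac12)\,(t/s)^{H-1/2}(t-s)^{H-3/2},\qquad c_H>0,$$
see [13, Section 5.1]. For $H\neq1/2$, the signal is therefore $H$-fractional, with $W^\perp=(W^1,W^2)$.

For $H=1/2$, the perturbation is part of the martingale $M$. We then take $W=W^2$ and $k(t,s)=\xi(1-e^{-\kappa(t-s)})/\kappa$, which leaves a deterministic drift, and Theorem 2.5 applies. For $T>T_0$ we obtain:

| | $H\neq1/2$ | $H=1/2$ |
|---|---|---|
| Contact set, where the constraint is active | dimension $H$ | positive length |
| Multiplier | singular continuous | absolutely continuous |
| Expected time with $\hat X\le\delta$ | $\delta^{\frac{1-H}{1+H}+o(1)}$ | bounded away from $0$ |

For $H\ne1/2$, the battery thus makes infinitely many small charging cycles in each interval where a constraint is active. Theorem 2.4 also covers the kernels $(t-s)^{H-1/2}$ for $H\neq1/2$, and the rough mean-reverting kernels $(t-s)^{H-1/2}e^{-\rho(t-s)}$ for $H<1/2$ and $\rho>0$.

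**Remark 3.1 (Multipliers in $\mathcal L^1$).** For an $H$-fractional signal and $T>T_0$, the KKT system of [1, Theorem 2.7] has no solution, although the Slater condition holds. Indeed, slackness and $|\mathcal Z^i|=0$ would force both capacity multipliers to vanish. Then $\hat u$ would minimize $\mathcal J$ over $\mathcal V$, contradicting (4.8) below.

That theorem is stated for semimartingale prices, but its proof uses only the square-integrability of the signal. The step which fails is the assertion, in [1, Section 6.3], that the adjoint of time integration preserves purely finitely additive functionals. In the fractional case, the functional $\psi^0$ of Section 4.3 is purely finitely additive, while $v\mapsto\psi^0(\int_0^\cdot v)$ has the density $\mathbb E_t[\mu^0_T-\mu^0_t]$. We do not use [1, Theorem 2.7]. Theorem 2.5 recovers its conclusion for the battery and price model of [1] when $0<X_0<\bar x$.

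## 4 Existence and uniqueness of the Lagrange multipliers

From now on we write $u=\hat u$ and $X=\hat X$. Changing the signs of $k$ and $W$ if necessary, we assume that $\partial_tk>0$. The symmetry $(X,P,W)\mapsto(\bar x-X,-P,-W)$ exchanges the two bounds, so it suffices to prove estimates for the lower one.

For $0<\theta<H$, let $\Lambda=\Lambda_\theta$ be the $\theta$-Hölder seminorm of $P$. It has moments of all orders by Kolmogorov's criterion.

### 4.1 A reminder of three classical results

**(R1) Lagrange multipliers** [11, Section 8.3]. Let $f$ be convex on a convex set $\mathcal V$. Let $\mathcal G$ be an affine map into a normed space whose positive cone has nonempty interior, and suppose that $-\mathcal G(v)$ lies in this interior for some $v\in\mathcal V$. If $u$ minimizes $f$ subject to $\mathcal G\le0$, there is a positive continuous functional $\psi$ such that $\psi(\mathcal G(u))=0$ and $u$ minimizes $f+\psi\circ\mathcal G$ on $\mathcal V$.

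**(R2) The Garsia–Neveu inequality** [6, VI.99]. Let $A$ be predictable, right-continuous and nondecreasing with $A_0=0$, and let $\Gamma\ge0$ be integrable. If $\mathbb E_t[A_T-A_t]\le\mathbb E_t\Gamma$ for all $t$, then $\|A_T\|_{L^p}\le p\|\Gamma\|_{L^p}$ for $p\ge1$.

**(R3) The Cameron–Martin theorem.** For $g\in L^2(0,T)$, the shift $\vartheta_g(W,W^\perp)=(W+\int_0^\cdot g,W^\perp)$ preserves null sets. For $D\ge0$,
$$\mathbb E[D\circ\vartheta_g]=\mathbb E\big[D\,e^{\int g\,dW-\|g\|^2/2}\big].$$

### 4.2 The cost functional is submodular

For absolutely continuous paths $x,y$ with derivatives in $L^2$, set
$$\mathcal E(x,y)=\int_0^T\dot x_t\dot y_t\,dt+\int_0^T\!\!\int_0^TG(|t-s|)\dot x_t\dot y_s\,ds\,dt,\qquad\ell(x)=\int_0^T(P_T-P_t)\dot x_t\,dt,$$
and $\mathcal E(x)=\mathcal E(x,x)$. Since $\mathbb E[(M_T-M_t)v_t]=0$, we have
$$\mathcal J(v)=\mathbb E\big[\tfrac12\mathcal E(X^v)-\ell(X^v)\big]-X_0\mathbb E S_T.$$

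**Lemma 4.1.** *We have $\|\dot x\|^2\le\mathcal E(x)\le C\|\dot x\|^2$ and $\mathcal E(x^+,x^-)\le0$.*

*Proof.* The upper bound is Young's inequality. Write
$$G(r)=G(\infty)+\int_0^\infty(a-r)^+\,G''(da),$$
and extend $x,y$ by constants outside $[0,T]$. By Fubini's theorem, the double integral in $\mathcal E(x,y)$ equals
$$G(\infty)(x_T-x_0)(y_T-y_0)+\int_0^\infty\!\!\int_{\mathbb R}(x_{t+a}-x_t)(y_{t+a}-y_t)\,dt\,G''(da).$$
This is nonnegative for $y=x$. The increments of $x^+$ and $x^-$ over any interval have a nonpositive product, and the product of their derivatives vanishes a.e. ∎

**Lemma 4.2.** *Let $\mathcal A\subset\{X^v:v\in\mathcal U\}$ be convex and stable under $\vee$ and $\wedge$. Let $L,\tilde L$ be linear functionals, and let $Y,\tilde Y$ minimize $\frac12\mathbb E\mathcal E-L$ and $\frac12\mathbb E\mathcal E-\tilde L$ over $\mathcal A$. If $(\tilde L-L)((Y-\tilde Y)^+)\ge0$, then $Y\le\tilde Y$.*

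*Proof.* Put $z=Y-\tilde Y$. Use $Y\wedge\tilde Y=Y-z^+$ in the first problem and $Y\vee\tilde Y=\tilde Y+z^+$ in the second. The sum of the two costs changes by
$$\mathbb E\,\mathcal E(z^+,z^-)-(\tilde L-L)(z^+)\le0.$$
Hence $Y\wedge\tilde Y$ is optimal in the first problem. By strict convexity it equals $Y$. ∎

Let $\mathsf G(r)=G(|r|)\mathbf 1_{|r|\le T}$ and extend $u$ by zero, so that $w=\mathsf G*u$ on $[0,T]$. The superlevel sets of $\mathsf G$ are centred intervals, which gives
$$\|\mathsf G(\cdot+h)-\mathsf G\|_{L^1}\le4\int_0^{h/2}\mathsf G,\qquad\text{and hence}\qquad|w_t-w_s|\le C|t-s|^{1/2}.\tag{4.1}$$

The process $\tilde w_t=\mathbb E_t w_t$ has a continuous version such that $\tilde w_\sigma=\mathbb E_\sigma w_\sigma$ for all stopping times $\sigma$. Indeed, this holds for piecewise linear interpolations of $w$, because Brownian martingales are continuous. By (4.1), these interpolations converge uniformly in $(t,\omega)$.

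### 4.3 Proof of Theorem 2.3

**Step 1: a test inequality.** Apply (R1) to the two capacity constraints in $\mathcal L^\infty\times\mathcal L^\infty$, with the Slater point $v=0$. We obtain positive functionals $\psi^0,\psi^1$ on $\mathcal L^\infty$ such that $\psi^0(X)=\psi^1(\bar x-X)=0$ and
$$\psi^0(X^v)+\psi^1(\bar x-X^v)\le\mathcal J(v)-\mathcal J(u),\qquad v\in\mathcal V.\tag{4.2}$$
Differentiating along the segment from $u$ to $v$ gives
$$(\psi^0-\psi^1)(X^v-X)\le\mathbb E\big[\mathcal E(X,X^v-X)-\ell(X^v-X)\big].\tag{4.3}$$

Let $\phi$ be adapted and $\bar u$-Lipschitz with $0\le\phi\le X_0$, and set $z=(\phi-X)^+$. Then $X+z=X\vee\phi$ equals $X^v$ for some $v\in\mathcal V$.

Since $\phi\le z+X$, we have $\psi^0(\phi)\le\psi^0(z)$. Since $z$ vanishes where $X\ge X_0$, we have $z\le C(\bar x-X)$, so $\psi^1(z)=0$. Finally, $X=\phi-z+(\phi-X)^-$, and Lemma 4.1 gives
$$\mathcal E(X,z)\le\mathcal E(\phi,z)-\mathcal E(z)\le\tfrac12\mathcal E(\phi)-\tfrac12\mathcal E(z).$$
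Therefore (4.3) yields
$$\psi^0(\phi)\le\mathbb E\big[C\|\dot\phi\|^2-\tfrac12\|\dot z\|^2-\ell(z)\big].\tag{4.4}$$

**Step 2: the mass of an interval.** Fix $\theta<H$ and put $\Gamma=1+\Lambda^2$. Let $h$ be so small that $h^\theta\le\bar u$ and $h^{1+\theta}\le X_0$. Let $[a,b]\subset[0,T]$ have length at most $h$, and let $A\in\mathcal F_{(a-h)^+}$. We apply (4.4) to
$$\phi_t=\mathbf 1_A\,h^{\theta}\big(h-\operatorname{dist}(t,[a,b])\big)^+.$$

The process $z$ is supported in $[a_1,b_1]=[a-h,b+h]\cap[0,T]$. It vanishes at $a_1$, and it vanishes at $b_1$ unless $b_1=T$. Hence $\ell(z)=\int_{a_1}^{b_1}(P_{b_1}-P_t)\dot z_t\,dt$, and
$$-\tfrac12\|\dot z\|^2-\ell(z)\le\tfrac12\mathbf 1_A\Lambda^2(3h)^{1+2\theta}.$$
Dividing (4.4) by $h^{1+\theta}$, we get $\psi^0(\mathbf 1_A\mathbf 1_{[a,b]})\le Ch^\theta\,\mathbb E[\mathbf 1_A\Gamma]$.

Now let $A\in\mathcal F_s$ and $s+h\le T$. Apply this bound to the intervals $[s+2^{-j}h,s+2^{1-j}h]$, $1\le j\le n$, with $2^{-j}h$ in place of $h$. The contribution of $[s,s+2^{-n}h]$ tends to zero as $n\to\infty$, by the same bound with $A=\Omega$. Summing, and cutting long intervals into boundedly many short ones, we obtain
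$$\psi^0(\mathbf 1_A\mathbf 1_{(s,t]})\le C(t-s)^\theta\,\mathbb E[\mathbf 1_A\Gamma],\qquad 0\le s<t\le T,\quad A\in\mathcal F_s.\tag{4.5}$$

**Step 3: construction.** By (4.5), the set function $A\mapsto\psi^0(\mathbf 1_A\mathbf 1_{(s,T]})$ is a measure on $\mathcal F_s$. It has a density $U_s$, which satisfies $U_T=0$ and
$$0\le U_s-\mathbb E_sU_t\le C(t-s)^\theta\,\mathbb E_s\Gamma.$$
Thus $U$ has a right-continuous version which is a supermartingale of class (D). Let $\mu^0$ be the increasing process in its Doob–Meyer decomposition.

Applying (R2) to $r\mapsto\mu^0_{(r\vee s)\wedge t}-\mu^0_s$ gives $\|\mu^0_t-\mu^0_s\|_{L^p}\le C_p(t-s)^\theta$ for all $p$. Kolmogorov's criterion then gives the asserted Hölder continuity. The process $\mu^1$ is constructed symmetrically.

We have $\psi^i(f)=\mathbb E\int f\,d\mu^i$ for bounded adapted step processes $f$. By uniform approximation, the same holds for bounded adapted $f$ with a deterministic Lipschitz constant. Taking $f=X$ and $f=\bar x-X$ shows that $\mu^i$ is carried by $\mathcal Z^i$. Taking $f=X^v-X$ in (4.3) and using Fubini's theorem gives
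$$\mathbb E\int_0^T(u_t-V_t)(v_t-u_t)\,dt\ge0,\qquad v\in\mathcal V.$$
This is (2.1).

The process $V$ is continuous, so $X$ is $C^1$. At a contact time in $(0,T)$, the path $X$ has an extremum. Consequently
$$V_t=u_t=0\quad\text{for }t\in(\mathcal Z^0\cup\mathcal Z^1)\cap(0,T).\tag{4.6}$$
We also record that, with $F=P+\mu+w$,
$$V_\sigma=\mathbb E_\sigma[P_T+\mu_T-F_\sigma]\quad\text{for every stopping time }\sigma\le T.\tag{4.7}$$

**Step 4: uniqueness.** Let $\nu$ be the difference of the processes $\mu$ associated with two pairs. Let $\rho$ be the first contact time in $[t,T]$, or $T$ if there is none. Both pairs satisfy (4.6), so $\mathbb E_\rho\nu_T=\nu_\rho$. Moreover $\nu_\rho=\nu_t$. Hence $\nu$ is a continuous martingale of finite variation, and $\nu=0$. Since $\mathcal Z^0$ and $\mathcal Z^1$ are disjoint, the pairs coincide.

**Step 5: activity.** Let $\phi\ge0$ be a nonzero deterministic $\bar u$-Lipschitz function with compact support in $J\subset(T_0,T)$. Choose $s>0$ so that $T_0+2s$ lies to the left of this support, and let $A=\{W_s<-L\}$ with $L>0$. On $A$, for $t\ge s$, define
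$$X^v_t=\big(X_s-\bar u(t-s)\big)^+-\phi_t,$$
and set $X^v=X$ elsewhere. The first term vanishes after time $T_0+2s$, so $v\in\mathcal V$. Also $-\phi\le X^v\le X-\mathbf 1_A\phi$.

On $[s,T]$, write $B_t=b(t)W_s+B^\circ_t$, where $b(t)=s^{-1}\int_0^sk(t,r)\,dr$ is continuous and strictly increasing. The pair $(B^\circ,\bar I)$ is independent of $W_s$, and $u,v$ are bounded. Integrating the term in $b$ by parts, we find
$$\begin{aligned}\mathcal J(v)-\mathcal J(u)&\le C\,\mathbb P(A)+\mathbb E\Big[W_s\int_s^T(X-X^v)\,db\Big]\\&\le\mathbb P(A)\Big(C-L\int\phi\,db\Big)<0\end{aligned}\tag{4.8}$$
for large $L$. By (4.2), the left side is at least $-\mathbb E\int\phi\,d\mu^0$. Hence $\mathbb E\mu^0(J)>0$. ∎

### 4.4 Proof of Theorem 2.5

In (4.4) we now have $-\ell(z)=-\int zp\,dt\le\int\phi\,p^-dt$. Replacing $\phi$ by $\varepsilon\phi$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
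$$\mathbb E\int\phi\,d\mu^0\le\mathbb E\int\phi\,p^-dt$$
for every bounded adapted $\phi\ge0$ with a deterministic Lipschitz constant.

Let $\phi$ increase to $\mathbf 1_A\mathbf 1_{(s,t)}$, with $A\in\mathcal F_s$. It follows that $\int_0^\cdot p^-dt-\mu^0$ is a submartingale. Being continuous and of finite variation, it is nondecreasing. ∎

## 5 Proof of Theorem 2.4

### 5.1 The state of charge is monotone in the noise

**Proposition 5.1.** *Suppose that $I$ is progressive for the filtration of $W^\perp$. If $g\in L^2(0,T)$ and $g\le0$, then $X\circ\vartheta_g\le X$ almost surely.*

Lemma 4.2 does not apply directly, because $X\circ\vartheta_g$ is optimal under a different probability measure. We therefore reveal the noise one increment at a time.

*Proof.* Let $t_j=jT2^{-n}$ and $\zeta_j=W_{t_j}-W_{t_{j-1}}$. Let $\mathcal F^n_t$ be generated by the $\zeta_j$ with $t_j\le t$ and by $W^\perp$ up to time $t$. Let $u^n$ minimize $\mathcal J$ among the $\mathcal F^n$-progressive elements of $\mathcal U$, and write $X^n=X^{u^n}$.

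*Convergence.* Let $v^n$ be the orthogonal projection of $u$ onto the $\mathcal F^n$-progressive processes. It is a conditional expectation, so $|v^n|\le\bar u$, and $v^n\to u$ in $\mathcal L^2$.

Truncating $X^{v^n}$ at $0$ and $\bar x$ produces $\mathcal F^n$-progressive controls $\tilde v^n\in\mathcal U$ with $|\tilde v^n|\le|v^n|$ and $X^{\tilde v^n}\to X$ in $\mathcal L^2$. Thus $\tilde v^n\to u$ weakly, and the bound on the norms makes the convergence strong. Hence $\mathcal J(u^n)\to\mathcal J(u)$, and strong convexity gives $u^n\to u$ in $\mathcal L^2$.

*Monotonicity in one increment.* For $t\ge t_j$, let $k_j(t)$ be the average of $k(t,\cdot)$ over $[t_{j-1},t_j]$. This function is continuous and increasing. For $r\ge t$, we have $\mathbb E[B_r|\mathcal F^n_t]=\sum_{t_j\le t}k_j(r)\zeta_j$. For an $\mathcal F^n$-adapted inventory $Y$, integration by parts therefore gives
$$\mathbb E\,\ell(Y)=\mathbb E\Big[\int_0^T(Y_t-X_0)I_t\,dt+\sum_j\zeta_j\ell_j(Y)\Big],\qquad\ell_j(Y)=\int_{t_j}^T(Y_t-Y_{t_j})\,dk_j(t).$$

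Fix $j$. Write $X^n=\Xi(\zeta_j,\omega')$, where $\omega'$ consists of $W^\perp$ and the other increments. Let $\mathcal A$ be the set of admissible $\mathcal F^n$-adapted inventories which depend only on $\omega'$ and agree with $X^n$ on $[0,t_j]$. It is convex and stable under $\vee$ and $\wedge$, and $\Xi(a,\cdot)\in\mathcal A$ for a.e. $a$.

Conditioning on $\zeta_j$ shows that, up to a constant, $\mathcal J(u^n)=\int\mathcal J_a(\Xi(a,\cdot))\,\mathbb P(\zeta_j\in da)$, where
$$\mathcal J_a(Y)=\tfrac12\mathbb E\,\mathcal E(Y)-L_0(Y)-a\,\mathbb E\,\ell_j(Y)$$
and the linear functional $L_0$ does not depend on $a$.

For $Y\in\mathcal A$ and any Borel set $O$, replacing $X^n$ by $Y$ on $\{\zeta_j\in O\}$ preserves admissibility and adaptedness. Thus $\mathcal J_a(\Xi(a,\cdot))\le\mathcal J_a(Y)$ for a.e. $a$. Let $Y$ range over a countable subset of $\mathcal A$ which is dense for the $\mathcal L^2$ norm of the rates. We find that $\Xi(a,\cdot)$ minimizes $\mathcal J_a$ over $\mathcal A$ for a.e. $a$.

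The functional $\ell_j$ is nonnegative on nonnegative paths which vanish at $t_j$. Lemma 4.2 now gives $\Xi(a,\cdot)\le\Xi(\tilde a,\cdot)$ for all $a<\tilde a$ outside a null set.

*Conclusion.* The shift $\vartheta_g$ adds a nonpositive constant to each $\zeta_j$. Treating the increments successively gives $X^n\circ\vartheta_g\le X^n$ a.s. We pass to the limit along an a.s. uniformly convergent subsequence, using (R3). ∎

### 5.2 The power constraint and the propagator produce summable errors

For a closed interval $J\subset[0,T]$, define
$$\Theta(J)=\big(\operatorname{osc}(V;J)-\bar u/2\big)^+,\qquad D(J)=\operatorname{osc}(\mu;J)+\Theta(J)+\mathbf 1_{\{H>1/2\}}\operatorname{osc}(w;J).$$

**Lemma 5.2.** *There is a constant $C$ such that $\mathbb E D(J)^2\le C$ for every $J$, and $\sum_j\mathbb E D(J_j)\le C$ for every family of non-overlapping intervals $J_j=[a_j,b_j]$.*

*Proof.* The first claim follows from the moments of $P$ and $\mu$, the boundedness of $w$, and Doob's inequality. For the second, the oscillations of $\mu$ sum to at most $\mu^0_T+\mu^1_T$. Two terms remain.

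*The term $\Theta$.* Put $R_t=V_t+P_t=\mathbb E_t[P_T+\mu_T]-\mu_t-\tilde w_t$. We claim that
$$\sum_j\mathbb E\operatorname{osc}(R;J_j)^2\le C.\tag{5.1}$$
For the martingale this is Doob's inequality, and for $\mu$ it is immediate. By (4.1), $\tilde w_t$ differs from $\mathbb E_tw_{a_j}$ by at most $C|J_j|^{1/2}$ on $J_j$. The Doob and Cauchy–Schwarz inequalities give
$$\mathbb E\operatorname{osc}(\mathbb E_\cdot w_{a_j};J_j)^2\le C\|G\|^2\int_0^T\mathbb E\big|(\mathbb E_{b_j}-\mathbb E_{a_j})u_s\big|^2ds.$$
These terms have a bounded sum, by orthogonality of martingale increments. This proves (5.1). Now
$$\Theta(J)\le\big(\operatorname{osc}(R;J)-\tfrac{\bar u}4\big)^++\big(\operatorname{osc}(P;J)-\tfrac{\bar u}4\big)^+\le C\operatorname{osc}(R;J)^2+C\Lambda^{1/\theta}|J|,$$
so $\sum_j\mathbb E\Theta(J_j)\le C$.

*The term $w$, for $H>1/2$.* The map $\Pi$ is $1$-Lipschitz, and $\mathbb E|P_{t+h}-P_t|^2\le Ch$. Applying (5.1) to the translates of a grid of mesh $h$ gives
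$$\mathbb E\int_{\mathbb R}|u_{t+h}-u_t|^2dt\le Ch.$$
Let $\mathsf F$ denote the Fourier transform. Plancherel's identity with $h=2^{-j}$ gives
$$\mathbb E\int_{2^j\le|x|<2^{j+1}}|\mathsf Fu(x)|^2dx\le C2^{-j}.$$
Put $\bar G(r)=\int_0^r\mathsf G$. By (4.1) with $h=\pi/|x|$, we have $|\mathsf F\mathsf G(x)|\le2\bar G(2/|x|)$. Therefore
$$\mathbb E\int_{\mathbb R}x^2|\mathsf F\mathsf G|^2|\mathsf Fu|^2dx\le C+C\sum_{j\ge0}2^j\bar G(2^{1-j})^2\le C+C\int_0^\infty\frac{\bar G(r)^2}{r^2}\,dr.$$
The last integral is at most $4\|G\|^2$ by Hardy's inequality. Hence $w$ is absolutely continuous with $\mathbb E\|\dot w\|^2<\infty$, which bounds the expected sum of its oscillations. ∎

### 5.3 Counting the near contacts

From now on, $P$ is $H$-fractional. We call the intervals $[jh,(j+1)h]$ *cells*.

**Proposition 5.3.** *Let $q>1+H$. The expected number of cells containing a time at which $X\le h^q$ is $O\big(h^{-H}\sqrt{\log(1/h)}\big)$.*

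*Proof.* By Lemma 4.2, replacing $I$ by $-\bar I$ lowers $X$. We may therefore assume that Proposition 5.1 applies.

Choose $\eta>0$ and $\theta<H$ such that $(H+\eta)(1+1/\theta)\le q$. For small $h$, set
$$y=h^{H+\eta}\le\bar u/2,\qquad h_1=y^{1/\theta}\le h,\qquad\delta=yh_1\ge h^q,\qquad\varepsilon=(\log(1/h))^{-1/2}.$$

Call a time *slow* if $X\le\delta$ and $V\le y$ at that time. Every time at which $X\le\delta$ is slow or is preceded, within $h_1$, by a slow time. Indeed, when time is run backwards, $X$ decreases at a rate greater than $y$ as long as $V>y$, while $X\ge0$ and $X_0>\delta$. It thus suffices to count the cells containing a slow time. After discarding at most three cells near $T$, we need only consider cells $[t,t+h]$ with $t\ge T_0/2$ and $t+2h<T$.

Fix such a cell and put $J=[t,t+2h]$. Let $A$ be the event that the cell contains a slow time. Let $\tau$ be the first one, with $\tau=t+h$ outside $A$. Then $A\in\mathcal F_\tau$.

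*The shift.* Let $g=-\varepsilon h^{-1/2}\mathbf 1_{[t-h,t]}$, and denote composition with $\vartheta_g$ by a prime. We do not shift $A$ or $\tau$. Proposition 5.1 gives $X'\le X$.

We have $P'=P-\Delta$, where $\Delta_s=-\int_0^sk(s,r)g(r)\,dr$. By Definition 2.2(i), $\Delta$ is $H$-Hölder, uniformly in $h$. By Definition 2.2(iv),
$$\Delta_{\tau+r}-\Delta_\tau\ge c\,\varepsilon h^{H-1}r,\qquad0\le r\le h.\tag{5.2}$$
The shift leaves the increments after $t$ unchanged, so it commutes with $\mathbb E_s$ for $s\ge t$. Consequently (4.7) also holds for the primed processes, at all stopping times $\sigma\ge t$.

*Comparison of the two rates.* Let
$$\rho=\inf\{s\ge\tau:V'_s\ge-y\}\wedge(\tau+h_1).$$
On $A$ we have $V'_\rho\ge-y$, since otherwise $X'_{\tau+h_1}<\delta-yh_1=0$. On $A$ we also have $V_\tau\le y$.

The map $\Pi$ is nondecreasing and $|\Pi(a)-a|=(|a|-\bar u)^+$. Hence, on $A$ and for $0\le r\le h$,
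$$u_{\tau+r}\le V_{\tau+r}-V_\tau+y+\Theta(J),\qquad u'_{\tau+r}\ge V'_{\tau+r}-V'_\rho-y-\Theta(J)'.$$
Taking expectations and using (4.7), we obtain
$$\mathbb E\big[\mathbf 1_A(u'-u)_{\tau+r}\big]\ge\mathbb E\Big[\mathbf 1_A\Big((F_{\tau+r}-F_\tau)-(F'_{\tau+r}-F'_\rho)-2y-\Theta(J)-\Theta(J)'\Big)\Big].\tag{5.3}$$

By (5.2), the contribution of the signal to the two increments on the right is
$$\Delta_{\tau+r}-\Delta_\tau+P'_\rho-P'_\tau\ge c\,\varepsilon h^{H-1}r-(\Lambda+C)y.$$
The contributions of $\mu$, $w$ and their shifts are bounded by their oscillations on $J$. When $H<1/2$, we bound those of $w$ and $w'$ by (4.1).

Now average (5.3) over $r\in[0,h]$. On $A$,
$$\frac1h\int_0^h(u'-u)_{\tau+r}\,dr=\frac{(X'-X)_{\tau+h}+(X-X')_\tau}{h}\le\frac\delta h\le y.$$
It follows that
$$c\,\varepsilon h^H\,\mathbb P(A)\le y\,\mathbb E[\mathbf 1_A(\Lambda+C)]+C\sqrt h\,\mathbf 1_{\{H<1/2\}}\mathbb P(A)+\mathbb E D(J)+\mathbb E D(J)'.$$
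Split the first expectation according to whether $\Lambda\le h^{-\eta/2}$. The first term on the right is then at most $Ch^{H+\eta/2}\mathbb P(A)+Ch$. For small $h$, the terms proportional to $\mathbb P(A)$ can be absorbed on the left.

*Removal of the shift.* Since $\|g\|=\varepsilon$, the density $Z$ in (R3) is bounded in $L^4$ and satisfies $\mathbb P(Z>e^4)\le e^{-8/\varepsilon^2}=h^8$. By Hölder's inequality and Lemma 5.2,
$$\mathbb E D(J)'\le e^4\,\mathbb E D(J)+Ch^2.$$
We conclude that
$$\varepsilon h^H\,\mathbb P(A)\le C\,\mathbb E D(J)+Ch.$$
The intervals $J$ form two non-overlapping families. Summing over the cells and applying Lemma 5.2 completes the proof. ∎

### 5.4 Putting the estimates together

*Proof of Theorem 2.4.* By symmetry, take $i=0$.

*Part 1.* The bound in expectation follows from Proposition 5.3. Markov's inequality and the Borel–Cantelli lemma along $h=2^{-n}$ bound the upper Minkowski dimension by $H$. Hence $|\mathcal Z^0|=0$, and $\mu^0$ is singular.

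*Part 2.* Suppose that $\mu^0(J)>0$, and let $\theta<H$. If intervals $O_n$ cover $\mathcal Z^0\cap J$, Theorem 2.3 gives
$$0<\mu^0(J)\le C(\omega)\sum_n|O_n|^\theta.$$
Thus the Hausdorff dimension is at least $H$. It is at most the lower Minkowski dimension, so part 1 gives equality throughout.

*Part 3, upper bound.* Proposition 5.3 gives, for every $q>1+H$,
$$\mathbb E\,|\{X\le h^q\}|\le Ch^{1-H}\sqrt{\log(1/h)}.$$
Let $q$ decrease to $1+H$.

*Part 3, lower bound.* Fix a small $\eta>0$ and take $\theta=H-\eta$. For the cells with $(j+2)h<T$, let $A_j$ be the event that the $j$-th cell meets $\mathcal Z^0$, and let $\tau_j$ be the first contact time in it. Put $N=\sum_j\mathbf 1_{A_j}$ and $J_j=[jh,(j+2)h]$.

Since $T>T_0$, Theorem 2.3 and the covering inequality in part 2 give $\mathbb EN\ge ch^{-H+\eta}$. Part 1 and the moments of $\Lambda$ give $\mathbb E[(1+\Lambda)N]\le Ch^{-H-\eta}$.

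On $A_j$ we have $V_{\tau_j}=0$ by (4.6). Hence $u_{\tau_j+r}\le V_{\tau_j+r}-V_{\tau_j}+\Theta(J_j)$ for $0\le r\le h$. By (4.7) and (4.1),
$$\mathbb E[\mathbf 1_{A_j}u_{\tau_j+r}]\le Ch^\theta\,\mathbb E[\mathbf 1_{A_j}(1+\Lambda)]+\mathbb E D(J_j).$$
Integrating in $r$, summing over $j$ and using Lemma 5.2, we obtain
$$\sum_j\mathbb E[\mathbf 1_{A_j}X_{\tau_j+r}]\le Ch^{1-2\eta},\qquad0\le r\le h.$$

Take $\delta=h^{1+H-4\eta}$. For small $h$, Markov's inequality gives
$$\sum_j\mathbb P\big(A_j,\ X_{\tau_j+r}>\delta\big)\le Ch^{-H+2\eta}\le\tfrac12\mathbb EN.$$
Almost every time belongs to at most two of the intervals $J_j$. Integrating over $r\in[0,h]$ therefore yields
$$\mathbb E\,|\{X\le\delta\}|\ge\tfrac h4\,\mathbb EN\ge ch^{1-H+\eta}.$$
Letting $\eta\to0$ gives the exponent $(1-H)/(1+H)$. ∎
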